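\documentclass{amsart}
\usepackage{amsmath,amssymb,bm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbf R}
\newcommand{\be}{\bm\beta}
\newcommand{\x}{\bm x}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Transfer of Gaussian Procedures to GLM]{Distribution-Free Transfer of Gaussian Procedures to Sparse Ultra High Dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian approximations in a high dimensional Generalized Linear Model (GLM) are usually proved for one statistic at a time. We prove them for arbitrary procedures with a given number $k$ of possible outputs. The parameter is $s$-sparse, the linear predictors are bounded, and the fixed design satisfies conditions that hold for sub-Gaussian covariates. The dimension $d$ may be exponential in a power of $n$. Put $D=s\log(ed/s)+\log n$, fix $\eta\in(0,1)$, and take any procedure for the variance-stabilized Gaussian regression with noise variance $1+\eta$. If $D=o(n^{1/2})$ and $\log k\le n^{1/9}$, we construct a single GLM procedure whose output has asymptotically the same law in total variation. This holds uniformly over the parameter and over all independent responses with the GLM mean, at most the GLM variance, and bounded third moments. No beta-min or irrepresentable condition is needed. When the exponential family is specified, we show that such a transfer exists, as does one in the opposite direction at noise variance $1-\eta$, whenever $D(D+\log k)=o(n/\log^{14}n)$. For logistic regression with Rademacher covariates, $s\le n$ and $d\ge n^5$, transfer to the GLM is impossible when $D(D+\log k)/n\to\infty$. Thus the order $n^{1/2}$ is sharp and the second boundary is sharp up to logarithms. Full Le Cam equivalence with a fixed design can fail already for $s=1$.
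\end{abstract}

\maketitle

\section{Introduction}
The Generalized Linear Model (GLM) of Nelder and Wedderburn \cite{NW} is the standard tool for regression with binary, count or positive responses. Much less is known about inference in it than in Gaussian regression, where many tests, confidence sets and post-selection statements have exactly known properties in every dimension. The usual remedy is to prove a Gaussian or Bootstrap approximation separately for each statistic. We ask instead when every Gaussian procedure can be carried over to GLM.

Let $y_1,\dots,y_n$ be independent responses, and let $\x_1,\dots,\x_n\in\R^d$ be the non-random rows of a design matrix $\bm X$. In a GLM with link $g$, the response $y_i$ has density
\begin{equation}\label{eq:glm}
\exp\{y\theta_i-b(\theta_i)\}c(y),\qquad \theta_i=h(\x_i^\top\be),\qquad h=(g\circ b')^{-1}.
\end{equation}
Its mean and variance are $m(\x_i^\top\be)$ and $v(\x_i^\top\be)$, where $m=g^{-1}$ and $v=b''\circ h$. The accompanying Gaussian regression $\mathcal G_{\sigma^2}$ is
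\begin{equation}\label{eq:gauss}
Y_i=\Gamma(\x_i^\top\be)+\sigma Z_i,\qquad \Gamma(u)=\int_0^u \frac{m'(t)}{\sqrt{v(t)}}\,dt,
\end{equation}
with independent standard normal $Z_i$. For $\sigma=1$ it has the same Fisher information as \eqref{eq:glm}. Table \ref{tab} gives examples.

\begin{table}[ht]
\centering
\caption{Accompanying Gaussian regressions for common GLMs}\label{tab}
\begin{tabular}{lccc}
\toprule
Type & $m(u)$ & $v(u)$ & $\Gamma(u)$\\
\midrule
Linear & $u$ & $1$ & $u$\\
Logistic & $e^u/(1+e^u)$ & $e^u/(1+e^u)^2$ & $2\arctan(e^{u/2})-\pi/2$\\
Poisson & $e^u$ & $e^u$ & $2(e^{u/2}-1)$\\
Gamma, shape $\alpha$ & $e^u$ & $e^{2u}/\alpha$ & $\sqrt\alpha\,u$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
A \emph{$k$-rule} is a measurable map $\phi$ from the sample space to the simplex $\mathcal S_k$ of probability vectors on $\{1,\dots,k\}$. It describes a possibly randomized procedure, and $\E\phi$ is the law of its output. A test has $k=2$. Confidence intervals for $J$ contrasts, with endpoints on a grid of $n^{O(1)}$ points, have $\log k=O(J\log n)$. A selected model with $O(s)$ variables, together with estimates or intervals on such a grid, has $\log k=O(s\log(dn))$. We ask for no convexity, smoothness or stability of $\phi$.

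We take $\be$ to be $s$-sparse with bounded linear predictors, impose the design conditions of section \ref{sec:cond}, and put
\[
D=s\log(ed/s)+\log n .
\]
This covers $s=d<n$ as well as exponentially large $d$. Fix $\eta\in(0,1)$. We consider two settings.
\begin{itemize}[leftmargin=6em]
\item[Setting (I):] \emph{Only the means of the responses and bounds on their moments are specified.}
\item[Setting (II):] \emph{The responses follow the exponential family \eqref{eq:glm}.}
\end{itemize}

In setting (I), we convert any $k$-rule $\phi$ for $\mathcal G_{1+\eta}$ into an explicit $k$-rule $\psi$ such that
\begin{equation}\label{eq:intro1}
\sup\|\E\psi(\bm y)-\E\phi(\bm Y)\|_{\TV}\to0,\quad\text{provided } D=o(n^{1/2}),\ \log k\le n^{1/9}.
\end{equation}
The supremum is over $\be$ and over all independent responses with mean $m(\x_i^\top\be)$, variance at most $v(\x_i^\top\be)$ and bounded third moments. Level, power, coverage and every bounded risk of $\phi$ are therefore inherited by $\psi$, whatever the response distributions are.

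In setting (II), we determine how large $k$ can be. We show that every $k$-rule of $\mathcal G_{1+\eta}$ can be reproduced in the GLM, and every $k$-rule of the GLM in $\mathcal G_{1-\eta}$, provided
\begin{equation}\label{eq:intro2}
D(D+\log k)=o(n/\log^{14}n).
\end{equation}
Conversely, take logistic regression with Rademacher covariates, $s\le n$ and $d\ge n^5$. If $D(D+\log k)/n\to\infty$, then for every fixed $\sigma$ some $k$-rule of $\mathcal G_{\sigma^2}$ cannot be reproduced. Hence the order $n^{1/2}$ in \eqref{eq:intro1} is sharp, and \eqref{eq:intro2} is sharp up to logarithms.

Since $\eta$ is arbitrary, the positive results also hold along some sequence $\eta_n\to0$. We do not treat $\eta=0$. The rule in \eqref{eq:intro1} is given by a formula, but we do not claim that it can be computed efficiently. The result \eqref{eq:intro2} is an existence statement.

\subsection{Techniques used}
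\subsubsection{GLM under setting (I)}
Let $e_i$ be standardized residuals with means $\delta_i$. The function
\begin{equation}\label{eq:multi}
\bm e\mapsto\E_{\bm Z}\Big[\phi(\bm Z)\prod_{i=1}^n(1+e_iZ_i)\Big]
\end{equation}
is affine in each $e_i$, so its expectation depends only on $\bm\delta$. This expectation is close to $\E\phi(\bm\delta+\bm Z)$ when $\sum_i\delta_i^4$ is small. However, \eqref{eq:multi} is not a rule, because it can be negative. We build it one coordinate at a time and clip at each step. The key observation is that each clipping raises the entropy of the output given the data. That entropy is at most $\log k$, which bounds the total error of all $n$ steps.

\subsubsection{GLM under setting (II)}
The entropy argument gives an error linear in $\log k$, whereas \eqref{eq:intro2} requires $\sqrt{\log k}$. By duality it suffices to compare Bayes values. We smooth the Bayes value with two penalties, which bound respectively the operator norm and the trace of its Hessian. Along an interpolation between the two models, the derivative pairs this Hessian with a sum of dependent rank one matrices. A leave-one-out resolvent argument shows that the negative spectrum of the sum is small.

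\subsection{Related Literature}
Normal approximation of likelihood and $M$-estimators in growing dimension was studied by Portnoy \cite{Por} and He and Shao \cite{HS}, among others. For sums of independent vectors, see \cite{CCK} on maxima, \cite{FK} on convex sets and balls, and the recent dimension-free inequality of \cite{Ling}.

Our starting point is the paper of Choudhury and Das \cite{CD}. They approximate the law of the GLM estimator over convex sets for $d=o(n^{2/5})$ and over balls for $d=o(n^{1/2})$. For exponentially large $d$, they show that the centered Gaussian approximation of the Lasso fails. They also show that two Bootstrap methods are valid for its active part, under beta-min and irrepresentable conditions and with $s$ below $n^{1/3}$. Other results for sparse GLM concern the debiased Lasso \cite{vdG} and the posterior distribution \cite{LL}. Each of these treats a particular procedure. Our results change the procedure, so they do not conflict with the negative result of \cite{CD}.

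The comparison of models through all their procedures is due to Le Cam \cite{LC}, and its version for $k$ actions to Torgersen \cite{Tor}. The closest earlier result is that of Grama and Nussbaum \cite{GN}. They prove full equivalence of \eqref{eq:glm} and \eqref{eq:gauss} when the canonical parameter is a function on $[0,1]$ of H\"older smoothness above $1/2$. See \cite{JMR} for additive regression and \cite{BZ} for a failure of equivalence at smoothness $1/2$. These results require a specified response distribution. Moreover, Theorem \ref{thm:fail} shows that their conclusion does not extend to our parameter space. Dependence on the noise only through its Fisher information is also known for mutual information in spiked matrix models \cite{KXZ} and for tests of low coordinate degree \cite{Kun}. In communication networks, codes for Gaussian noise can be converted to other noise laws by mixing at the encoder \cite{SA}, an operation that is not available in regression.

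We use several known ideas. These are Lindeberg's replacement method with a soft maximum \cite{Cha,CCK}, multilinear extensions as in the invariance principle \cite{MOO}, localization by two half samples \cite{Nus,GN}, and truncation for robust estimation \cite{Cat}. Lemma \ref{lem:spec} is modelled on the matrix Chernoff inequality \cite{Tro}. Part (a) of Theorem \ref{thm:fail} uses the $n^{-1/4}$ detection phenomenon of \cite{ITV}.

\subsection{Organization of the Paper}
Sections \ref{sec:I} and \ref{sec:II} give the conditions and results for settings (I) and (II). Appendices \ref{app:I} and \ref{app:II} contain the corresponding lemmas and proofs.

\section{Inference in GLM under setting (I)}\label{sec:I}
We first list the conditions, then define the conversion of a Gaussian rule, and finally apply it to GLM.

\subsection{Regularity Conditions}\label{sec:cond}
Throughout, $n\ge3$, $k\ge2$ and $1\le s\le d$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\bm p-\bm p'\|_{\TV}=\frac12\|\bm p-\bm p'\|_1$, and $[t]_L=\max\{-L,\min(t,L)\}$. Let $\mathcal U$ be the set of unit vectors in $\R^d$ with at most $2s$ non-zero entries. Fix $M>0$ and $K\ge1$.
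\begin{enumerate}[label=(A.\arabic*)]
\item On $[-M,M]$, $m$ is twice and $v$ is once continuously differentiable, with $m'>0$ and $v>0$.
\item $\be\in\Theta:=\{\be:\|\be\|_0\le s,\ \|\bm X\be\|_\infty\le M\}$.
\item $\sum_{i\in J}(\x_i^\top\bm\alpha)^2\le K\{D+|J|\log(en/|J|)\}$ for all $\bm\alpha\in\mathcal U$ and all non-empty $J\subset\{1,\dots,n\}$.
\item There is a partition $I_1,I_2$ of $\{1,\dots,n\}$ with $\sum_{i\in I_j}(\x_i^\top\bm\alpha)^2\ge n/K$ for all $\bm\alpha\in\mathcal U$ and $j=1,2$.
\item The $y_i$ are independent, $\E y_i=m(\x_i^\top\be)$, $\Var y_i\le v(\x_i^\top\be)$ and $\E|y_i|^3\le K$.
\item $\E\exp(|y_i|/K)\le2$ for all $i$.
\end{enumerate}

Condition (A.3) says that no sparse direction is concentrated on a few observations, and (A.4) is a sparse eigenvalue condition. Both hold with high probability for non-degenerate sub-Gaussian covariates when $D=o(n)$; see Lemma \ref{lem:design}. Condition (A.5) is the quasi-likelihood specification of Wedderburn \cite{Wed}, with an inequality for the variance. The responses may be discrete and may have unrelated shapes, and $(m,v)$ need not come from an exponential family. Condition (A.6) is optional and allows larger $k$.

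Unless they are called absolute, the positive constants $c,C$ may depend on $m,v,M,K,\eta$, and in setting (II) on the exponential family.

\subsection{Conversion of a Gaussian Rule}
Fix $\tau>0$. For a $k$-rule $f$ on $\R$, define, with $0/0=0$,
\begin{gather}
q_a=\E f_a(Z),\qquad z_a=\E[Zf_a(Z)],\qquad \ell_a=[z_a/q_a]_\tau,\qquad \chi_a(y)=[\ell_ay]_{1/2},\notag\\
(\mathcal Tf)_a(y)=q_a\Big\{1+\chi_a(y)-\sum_{a'}q_{a'}\chi_{a'}(y)\Big\}.\label{eq:T}
\end{gather}
Then $\mathcal Tf$ is again a $k$-rule. For a $k$-rule $\phi$ on $\R^n$, let $\mathcal T\phi$ be the result of applying \eqref{eq:T} in coordinates $1,\dots,n$ successively, each time holding the other coordinates fixed. Without clipping, this would give \eqref{eq:multi}.

\begin{theorem}\label{thm:convert}
There are absolute constants $c_0,C>0$ with the following property. Let $0<\tau\le c_0\eta/K$, and let $e_1,\dots,e_n$ be independent with $\E e_i^2\le1-\eta$ and $\E|e_i|^3\le K$. Put $\delta_i=\E e_i$, $\epsilon=\|\bm\delta\|_\infty$, and
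\[
T_\tau=\max_i\E\big[e_i^2\,1\{|e_i|>1/(2\tau)\}\big],\qquad
\mathcal R=\Big(\frac\epsilon\tau+\frac{T_\tau}\eta\Big)\log(kn)+\frac1n .
\]
Then the following hold for every $k$-rule $\phi$ on $\R^n$.
\begin{enumerate}[label=(\alph*)]
\item $\|\E\,\mathcal T\phi(\bm e)-\E\phi(\bm\delta+\bm Z)\|_{\TV}\le C(\mathcal R+\|\bm\delta\|_4^2)$.
\item $\|\E\,\mathcal T\phi(\bm e)-\E\phi(\bm\delta+\bm Z')\|_{\TV}\le C\mathcal R$. Here the $Z_i'$ are independent and centered, and the law of $Z_i'$ depends only on $\delta_i$ and is within $C\delta_i^2$ of $N(0,1)$ in total variation.
\end{enumerate}
\end{theorem}

The proof is given in section \ref{sec:proofI}. For $k=2$, the theorem applies to the indicator of any Borel set. A central limit theorem keeps the set fixed and needs geometric assumptions on it. Here the indicator is modified, and no geometry is needed.

\subsection{Gaussian Approximations}
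Put $\sigma^2=1+\eta$. Given fitted linear predictors $\tilde u_i\in[-M,M]$, define the smoothed Pearson residuals
\begin{equation}\label{eq:res}
e_i=\frac1\sigma\Big\{\frac{y_i-m(\tilde u_i)}{\sqrt{v(\tilde u_i)}}+\sqrt{\eta/2}\,Z_i^*\Big\},
\end{equation}
where the $Z_i^*$ are independent standard normal variables generated by the statistician. We use the tuning parameter and rate
\begin{equation}\label{eq:rate1}
\tau=\Big(\frac{D\log n}n\Big)^{1/4},\qquad r_n(k)=\frac D{\sqrt n}+\Big(\frac{D\log n}n\Big)^{1/4}\log(kn).
\end{equation}
When (A.6) is also assumed, we may instead use, for a sufficiently small $c$,
\begin{equation}\label{eq:rate2}
\tau=\frac c{\log n},\qquad r_n(k)=\frac D{\sqrt n}+\Big(\frac{D\log^3n}n\Big)^{1/2}\log(kn).
\end{equation}

\begin{proposition}\label{prop:local}
Assume (A.1), (A.2) and (A.5). Let the $\tilde u_i$ be non-random, let $\bm e$ be as in \eqref{eq:res}, and let $\phi$ be a $k$-rule on $\R^n$.
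\begin{enumerate}[label=(\alph*)]
\item Assume also (A.3), and that $\tilde u_i=\x_i^\top\tilde\be$ with $\tilde\be\in\Theta$ and $\|\tilde\be-\be\|\le C_0\sqrt{D/n}$. Then, with $C$ depending also on $C_0$,
\[
\|\E\,\mathcal T\phi(\bm e)-\E\phi(\bm\delta^G+\bm Z)\|_{\TV}\le Cr_n(k)
\]
for both choices $\sigma\delta_i^G=\Gamma(\x_i^\top\be)-\Gamma(\tilde u_i)$ and $\sigma\delta_i^G=\Gamma'(\tilde u_i)\,\x_i^\top(\be-\tilde\be)$.
\item Let instead $\tau>0$ be any number with $\max_i|\x_i^\top\be-\tilde u_i|\le\tau^2$. Then
\[
\|\E\,\mathcal T\phi(\bm e)-\E\phi(\E\bm e+\bm Z')\|_{\TV}\le C\{\tau\log(kn)+1/n\}
\]
for some independent centered $Z_i'$, each within $C\tau^4$ of $N(0,1)$ in total variation.
\end{enumerate}
\end{proposition}

By conditioning, the proposition applies to fitted values computed from independent data. The second choice in (a) is the Gaussian \emph{linear} model with design $\operatorname{diag}\{\Gamma'(\tilde u_i)\}\bm X$. This is the matrix used by the Pearson's Residual Bootstrap in \cite{CD}. Procedures that are exact in the linear model, such as the post-selection intervals of \cite{LSST} rounded to a grid, can therefore be transferred when $r_n(k)\to0$. The next theorem removes the need for independent data.

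\begin{theorem}\label{thm:free}
Assume (A.1)--(A.4), and let $\bm Y$ follow $\mathcal G_{1+\eta}$. For every $k$-rule $\phi$, the $k$-rule $\psi$ constructed in section \ref{sec:construct} satisfies
\[
\sup\|\E\psi(\bm y)-\E\phi(\bm Y)\|_{\TV}\le Cr_n(k),
\]
with $r_n(k)$ as in \eqref{eq:rate1}. The supremum is over $\be\in\Theta$ and all response distributions satisfying (A.5). If it is restricted to those that also satisfy (A.6), the same holds with the choices \eqref{eq:rate2}.
\end{theorem}

The proofs are given in section \ref{sec:proofI}. The first bound gives \eqref{eq:intro1}. The second covers model selection, with $\log k=O(s\log(dn))$, when $s\log(dn)=o(n^{1/3}/\log n)$.

\begin{rem}
Take any loss with values in $[0,1]$ and $k$ actions. By Theorem \ref{thm:free}, the minimax risk over $\Theta$ and over all distributions in (A.5) is at most the minimax risk in $\mathcal G_{1+\eta}$ plus $Cr_n(k)$. In this sense Gaussian noise is least favourable for every such problem.
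\end{rem}

\begin{rem}
Proposition \ref{prop:local}(b) does not require $D=o(n^{1/2})$. For sub-Gaussian covariates, the estimator of Lemma \ref{lem:pilot}, computed from an independent sample of size comparable to $n$, has maximal prediction error $O_p(\sqrt{D\log n/n})$. For $k\le n^{O(1)}$, part (b) then applies whenever $D=o(n/\log^5n)$. It transfers those guarantees of $\phi$ that are uniform over nearly Gaussian errors.
\end{rem}

\section{Inference in GLM under setting (II)}\label{sec:II}
When the response distribution is specified, the admissible number of outputs can be found up to logarithmic factors in $\log k$.

\subsection{Regularity Conditions}
We keep (A.2)--(A.4) and replace the other conditions by the following one, which implies (A.1).
\begin{enumerate}[label=(B.\arabic*)]
\item The responses follow \eqref{eq:glm} with $b''>0$. On $[-M,M]$, the function $h$ is twice continuously differentiable, has $h'>0$, and takes values in the interior of the natural parameter space.
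\end{enumerate}
Let $\mathcal E$ be this model with parameter set $\Theta$. For two models $\mathcal F,\mathcal F'$ indexed by $\Theta$, the deficiency for $k$ actions \cite{Tor} is
\[
\Delta_k(\mathcal F,\mathcal F')=\sup_\phi\inf_\psi\sup_{\be\in\Theta}\|\E_{\be}\psi-\E'_{\be}\phi\|_{\TV},
\]
where $\phi$ ranges over the $k$-rules of $\mathcal F'$ and $\psi$ over those of $\mathcal F$. Le Cam's deficiency is at least $\Delta_k$ for every $k$.

\subsection{Gaussian Approximation}
\begin{theorem}\label{thm:sharp}
Under (A.2)--(A.4) and (B.1),
\[
\max\{\Delta_k(\mathcal E,\mathcal G_{1+\eta}),\ \Delta_k(\mathcal G_{1-\eta},\mathcal E)\}\le C(\log n)^7\sqrt{\frac{D(D+\log k)}n}.
\]
\end{theorem}

The proof is given in section \ref{sec:proofII}. Up to this error, the minimax risk in the GLM for any loss in $[0,1]$ with $k$ actions lies between those in $\mathcal G_{1-\eta}$ and $\mathcal G_{1+\eta}$. Model selection is now covered when $s\log(dn)=o(n^{1/2}/\log^7n)$.

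\subsection{Failure of the Gaussian Approximation}
In the next theorem the design is drawn once and then held fixed. The $o_p(1)$ terms refer to that draw.

\begin{theorem}\label{thm:fail}
Let $\mathcal E$ be logistic regression, and let the entries of $\bm X$ be independent uniform signs. Suppose that $s\le n$ and $d\ge n^5$, and fix any $\sigma>0$.
\begin{enumerate}[label=(\alph*)]
\item If $D/\sqrt n\to\infty$, then $\Delta_k(\mathcal E,\mathcal G_{\sigma^2})\ge1/2-o_p(1)$ for every $k\ge2$.
\item If $D=O(\sqrt n)$ and $D\log k/n\to\infty$, then $\Delta_k(\mathcal E,\mathcal G_{\sigma^2})=1-o_p(1)$.
\end{enumerate}
Consequently, $\Delta_k(\mathcal E,\mathcal G_{\sigma^2})\ge1/2-o_p(1)$ whenever $D(D+\log k)/n\to\infty$.
\end{theorem}

The proof is given in section \ref{sec:proofII}. Logistic responses satisfy (A.5), so the obstruction also applies in setting (I). Taking $s=1$, $d=n^5$ and $k=2^n$ shows that Le Cam's deficiency can tend to one with a single non-zero coefficient. Some restriction on the number of outputs is therefore unavoidable.

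\appendix

\section{Setting I: Proofs of Requisite Lemmas and Main Results}\label{app:I}
Let $H(\bm p)=-\sum_ap_a\log p_a$, and let $\varphi$ be the standard normal density. The Hellinger distance $d_H$ is the $L^2$ distance between square roots of densities. It dominates total variation, and its square is subadditive over products.

\subsection{Lemmas Corresponding to Theorem \ref{thm:convert}}
All constants in this subsection are absolute.

\begin{lemma}\label{lem:tilt}
For $|\delta|\le1/4$, put $L=1/(4|\delta|)\in[1,\infty]$ and $\zeta(w)=[w]_L/\PP(|Z|\le L)$. Let $W$ have density $(1+\delta\zeta)\varphi$, and put $S=\zeta(W)/\{1+\delta\zeta(W)\}$. Then
\[
\E W=\delta,\qquad \|\zeta(Z)-Z\|_{L^2}\le Ce^{-1/|\delta|},\qquad d_H(W,\delta+Z)\le C\delta^2 .
\]
Moreover, $\E[Sf(W)]=\E[\zeta(Z)f(Z)]$ for bounded $f$, and
\[
\E e^{\ell S}\le1+\tfrac12(1+C\tau)\ell^2\quad\text{whenever }|\ell|,|\delta|\le\tau\le1.
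\]
\end{lemma}

\begin{proof}
The function $\zeta$ is odd, $|\delta\zeta|\le1/2$ and $|\zeta(w)|\le2|w|$. Gaussian integration by parts gives $\E[Z\zeta(Z)]=1$, so $\E W=\delta$. The Gaussian tail bound gives $\|\zeta(Z)-Z\|_{L^2}\le Ce^{-L^2/8}\le Ce^{-1/|\delta|}$. Hence both $\{1+\delta\zeta(w)\}^{1/2}$ and $e^{\delta w/2-\delta^2/4}$ are within $C\delta^2$ of $1+\delta w/2$ in $L^2(\varphi)$. This proves the Hellinger bound.

The identity for $S$ is immediate and implies $\E S=0$. Also $\E S^2=\E[\zeta(Z)^2/\{1+\delta\zeta(Z)\}]\le1+C|\delta|$ and $\E[|S|^3e^{|S|}]\le C$. Taylor's formula gives the last claim.
\end{proof}

\begin{lemma}\label{lem:step}
In the setup of Theorem \ref{thm:convert}, let $c_0$ be small enough and suppose that
\begin{equation}\label{eq:small}
\epsilon\log(kn)\le\tau/24,\qquad T_\tau\log(kn)\le\eta/96.
\end{equation}
Fix $i$, and let $W$ be as in Lemma \ref{lem:tilt} with $\delta=\delta_i$. For a $k$-rule $f$ on $\R$, put $A=\sum_aq_a\ell_a^2$ and $B=\sum_a|z_a-q_a\ell_a|$. Then
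\begin{align}
\|\E\,\mathcal Tf(e_i)-\E f(W)\|_1&\le2\epsilon B+4T_\tau A+C(kn)^{-3},\label{eq:step1}\\
\E H(\mathcal Tf(e_i))-\E H(f(W))&\ge\frac\eta8A+\frac\tau4B-Cn^{-2}.\label{eq:step2}
\end{align}
\end{lemma}

\begin{proof}
We may discard the actions with $q_a=0$. Put $\gamma=(kn)^{-3}$, $\bm p=\E f(W)$, $\bm p'=\E\,\mathcal Tf(e_i)$ and $z_a'=\E[\zeta(Z)f_a(Z)]$. By Lemma \ref{lem:tilt} and \eqref{eq:small},
\[
\bm p=\bm q+\delta\bm z',\qquad\|\bm z'-\bm z\|_1\le C\gamma .
\]

\emph{The output law.} Let $\varrho_a=q_a\E\chi_a(e_i)-\delta z_a$. Since
\[
|\chi_a(y)-\ell_ay|\le2\ell_a^2y^2\,1\{|y|>1/(2\tau)\},
\]
we have $\|\bm\varrho\|_1\le\epsilon B+2T_\tau A$. Since $\sum_az_a=0$, we have $\bm p'-\bm q-\delta\bm z=\bm\varrho-\bm q\sum_a\varrho_a$. This proves \eqref{eq:step1}.

\emph{Information before the step.} Let $\mathcal I=H(\bm p)-\E H(f(W))$. Apply $x\log(x/y)\ge x-y$ with $x=f_a(W)$ and $y=p_ae^{\ell_aS}$. This gives
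\[
\mathcal I=\sum_a\E\Big[f_a(W)\log\frac{f_a(W)}{p_a}\Big]\ge\sum_a\ell_az_a'-\frac{1+C\tau}2\sum_ap_a\ell_a^2 .
\]
The definition of $\ell_a$ gives $\sum_a\ell_az_a=A+\tau B$. Also $\sum_ap_a\ell_a^2\le A+\epsilon(\tau A+\tau^2B+C\gamma)$. As $\epsilon\le\tau\le c_0$, we obtain
\begin{equation}\label{eq:old}
\mathcal I\ge\tfrac12(1-C\tau)A+\tfrac12\tau B-C\gamma .
\end{equation}

\emph{Information after the step.} Let $\mathcal I'=H(\bm p')-\E H(\mathcal Tf(e_i))$, and put $x_a=\chi_a(e_i)-\sum_{a'}q_{a'}\chi_{a'}(e_i)\in[-1,1]$. The mean Kullback--Leibler divergence of $\mathcal Tf(e_i)$ from a fixed vector is smallest at $\bm p'$, where it equals $\mathcal I'$. Comparing with $\bm q$ gives
\[
\mathcal I'\le\E\sum_aq_a\{(1+x_a)\log(1+x_a)-x_a\}\le\tfrac12\E\sum_aq_a(x_a^2+|x_a|^3).
\]
Centering does not increase a second moment, and it increases an absolute third moment by a factor of at most $8$. Since $|\chi_a(y)|\le|\ell_ay|$, it follows that
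\begin{equation}\label{eq:new}
\mathcal I'\le\tfrac12(1-\eta+8K\tau)A .
\end{equation}

By \eqref{eq:old} and \eqref{eq:new}, $\mathcal I-\mathcal I'\ge\eta A/4+\tau B/2-C\gamma$. The function $x\log(1/x)$ is $\log(1/\gamma)$-Lipschitz on $[\gamma,1]$ and oscillates by $\gamma\log(1/\gamma)$ on $[0,\gamma]$. Thus
\[
|H(\bm p')-H(\bm p)|\le3\log(kn)\|\bm p'-\bm p\|_1+3n^{-2}\le\frac\eta8A+\frac\tau4B+Cn^{-2},
\]
by \eqref{eq:small} and \eqref{eq:step1}. The left side of \eqref{eq:step2} equals $\mathcal I-\mathcal I'+H(\bm p')-H(\bm p)$, which completes the proof.
\end{proof}

\subsection{Lemmas Corresponding to Proposition \ref{prop:local} and Theorem \ref{thm:free}}
Let $\mathcal N\subset\mathcal U$ be a union of $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\min(2s,d)$. We can choose it with $\log|\mathcal N|\le CD$. The nets and Bernstein inequalities used below can be found in \cite{Ver}.

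\begin{lemma}\label{lem:design}
Let the $\x_i$ be i.i.d., with $\|\x_1^\top\bm\alpha\|_{\psi_2}\le K_0$ and $\E(\x_1^\top\bm\alpha)^2\ge1/K_0$ for all unit vectors $\bm\alpha$. If $D=o(n)$, then (A.3) and (A.4) hold with probability tending to one, for a $K$ depending only on $K_0$.
\end{lemma}

\begin{proof}
For fixed $J$ and $\bm\alpha$, the sum $\sum_{i\in J}(\x_i^\top\bm\alpha)^2$ is within $C(\sqrt{|J|t}+t)$ of its mean with probability at least $1-2e^{-t}$. The supremum of this deviation over $\mathcal U$ is at most twice its maximum over $\mathcal N$. For (A.3), take $t=C\{D+|J|\log(en/|J|)\}$ and a union bound over $\mathcal N$ and $J$. For (A.4), take $t=CD$ and let $J$ be either half of the sample.
\end{proof}

\begin{lemma}\label{lem:pilot}
Assume (A.1)--(A.4) and $D\le n$, and let $I$ be $I_1$ or $I_2$. There are a constant $C_0$ and a $\Theta$-valued estimator $\tilde\be$ based on $(y_i)_{i\in I}$ such that
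\[
\PP\big(\|\tilde\be-\be\|>C_0\sqrt{D/n}\big)\le1/n
\]
whenever the $y_i$ are independent with means $m(\x_i^\top\be)$ and $\E y_i^2\le C$. The same holds for responses from \eqref{eq:gauss} with $\sigma^2\le2$.
\end{lemma}

\begin{proof}
Put $L=\sqrt{n/D}$. Let $\tilde\be$ be a measurable minimizer, over the compact set $\Theta$, of
\[
\be'\mapsto\max_{\bm\alpha\in\mathcal N}\Big|\sum_{i\in I}\big\{[\x_i^\top\bm\alpha\,y_i]_L-\x_i^\top\bm\alpha\;m(\x_i^\top\be')\big\}\Big|.
\]
By (A.3), $\sum_i\E(\x_i^\top\bm\alpha\,y_i)^2\le Cn$. The truncation bias is thus at most $Cn/L$. By Bernstein's inequality and a union bound, the criterion at $\be$ is at most $C(n/L+\sqrt{nD}+LD)\le C\sqrt{nD}$ with probability at least $1-1/n$.

On this event, $\bm w=\sum_{i\in I}\x_i\{m(\x_i^\top\tilde\be)-m(\x_i^\top\be)\}$ satisfies $|\bm\alpha^\top\bm w|\le C\sqrt{nD}$ on $\mathcal N$, and hence on $\mathcal U$. On the other hand, (A.1) and (A.4) give $(\tilde\be-\be)^\top\bm w\ge cn\|\tilde\be-\be\|^2$. This proves the first claim. For the second, replace $m$ by $\Gamma$.
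\end{proof}

\begin{lemma}\label{lem:flat}
Assume (A.3) and $D\le\sqrt n$. Put $r=C_0\sqrt{D/n}$ and $\epsilon_n^2=2Kr^2\log(en)$. If $\be,\tilde\be\in\Theta$ and $\|\be-\tilde\be\|\le r$, then $\bm t=\bm X(\be-\tilde\be)$ satisfies
\[
\|\bm t\|^2\le CD,\qquad\sum_it_i^4+\sum_it_i^2\,1\{|t_i|>\epsilon_n\}\le CD^2/n .
\]
\end{lemma}

\begin{proof}
The first bound is (A.3) with $|J|=n$. By (A.3), the $j$th largest $t_i^2$ is at most $Kr^2\{D/j+\log(en/j)\}$. Hence $\sum_it_i^4\le Cr^4(D^2+n)\le CD^2/n$. For $J=\{i:|t_i|>\epsilon_n\}$, we have
\[
\sum_{i\in J}t_i^2\le Kr^2D+\tfrac12|J|\epsilon_n^2\le Kr^2D+\tfrac12\sum_{i\in J}t_i^2,
\]
which gives the remaining bound.
\end{proof}

\subsection{Proofs of Main Results}\label{sec:proofI}
\subsubsection{Proof of Theorem \ref{thm:convert}}
Let $W_i$ be as in Lemma \ref{lem:tilt} with $\delta=\delta_i$, or $W_i\sim N(\delta_i,1)$ if $|\delta_i|>1/4$. Take these variables independent of each other and of $\bm e$, and put $Z_i'=W_i-\delta_i$. We may assume \eqref{eq:small}, since otherwise both bounds are trivial.

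Let $\phi_i$ be the rule obtained after converting the first $i$ coordinates, and put
\[
\bm P_i=\phi_i(e_1,\dots,e_i,W_{i+1},\dots,W_n).
\]
Apply Lemma \ref{lem:step} to $\phi_{i-1}$ as a function of its $i$th argument, conditionally on the others. Denote the resulting quantities by $A_i,B_i$. Summing \eqref{eq:step2} gives
\[
\sum_i\E\Big(\frac\eta8A_i+\frac\tau4B_i\Big)\le\E H(\bm P_n)-\E H(\bm P_0)+\frac Cn\le C\log k .
\]
Summing \eqref{eq:step1} then gives $\|\E\bm P_n-\E\bm P_0\|_1\le C\mathcal R$, which is (b). Part (a) follows because $d_H(\bm W,\bm\delta+\bm Z)\le C\|\bm\delta\|_4^2$. \qed

\subsubsection{Proof of Proposition \ref{prop:local}}
Put $t_i=\x_i^\top\be-\tilde u_i$ and $\delta_i=\E e_i$. By (A.1) and (A.5),
\begin{equation}\label{eq:mom}
|\delta_i|\le C|t_i|,\qquad\Var e_i\le1-\eta/4+C|t_i|,\qquad\E|e_i|^3\le C .
\end{equation}

For (a), we may assume that $r_n(k)$ is below a small constant. By Lemma \ref{lem:flat}, $\|\bm t\|_\infty$ is then small as well. Let $\delta_i^\circ=\delta_i1\{|t_i|\le\epsilon_n\}$ and $\bm e^\circ=\bm e-\bm\delta+\bm\delta^\circ$. For either choice of $\bm\delta^G$, Taylor's formula gives $|\delta_i-\delta_i^G|\le Ct_i^2$. Lemma \ref{lem:flat} therefore gives
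\[
\|\bm\delta-\bm\delta^\circ\|+\|\bm\delta^G-\bm\delta^\circ\|+\|\bm\delta^\circ\|_4^2\le CD/\sqrt n .
\]
Because of the Gaussian term in \eqref{eq:res}, the laws of $\bm e$ and $\bm e^\circ$ are within $CD/\sqrt n$ in total variation. So are the laws of $\bm\delta^G+\bm Z$ and $\bm\delta^\circ+\bm Z$.

By \eqref{eq:mom}, Theorem \ref{thm:convert}(a) applies to $\bm e^\circ$, with $\eta/8$ in place of $\eta$ and with $\epsilon\le C\sqrt{D\log n/n}$. Bounded third moments give $T_\tau\le C\tau$, which yields the rate \eqref{eq:rate1}. Under (A.6), the choice $\tau=c/\log n$ gives $T_\tau\le C/n$, which yields \eqref{eq:rate2}.

For (b), we may assume that $\tau$ is small. Apply Theorem \ref{thm:convert}(b) to $\bm e$, using \eqref{eq:mom}, $\epsilon\le C\tau^2$ and $T_\tau\le C\tau$. \qed

\subsubsection{Proof of Theorem \ref{thm:free}}\label{sec:construct}
We may assume $D\le\sqrt n$. For a block $I$, a point $\tilde\be\in\Theta$ and a rule $f$ of $\bm Y_I$, define
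\[
\tilde f(\bm w)=f\big((\Gamma(\x_i^\top\tilde\be)+\sigma w_i)_{i\in I}\big),\qquad
(\mathcal C_{I,\tilde\be}f)(\bm y_I)=\E_*\,\mathcal T\tilde f(\bm e_I).
\]
Here $\bm e_I$ is given by \eqref{eq:res} with $\tilde u_i=\x_i^\top\tilde\be$, and $\E_*$ averages over the $Z_i^*$. A rule on $\R^I$ is a rule on $\R^n$ that ignores the other coordinates, and $\mathcal T$ preserves this property. So Proposition \ref{prop:local}(a) gives
\begin{equation}\label{eq:block}
\|\E\,\mathcal C_{I,\tilde\be}f(\bm y_I)-\E f(\bm Y_I)\|_{\TV}\le Cr_n(k)\quad\text{if }\|\tilde\be-\be\|\le C_0\sqrt{D/n}.
\end{equation}

Let $\tilde\be_1(\bm Y_{I_1})$ and $\tilde\be_2(\bm y_{I_2})$ be the estimators of Lemma \ref{lem:pilot}. Define
\begin{align*}
\phi'(\bm Y_{I_1},\cdot)&=\mathcal C_{I_2,\tilde\be_1(\bm Y_{I_1})}\,\phi(\bm Y_{I_1},\cdot),\\
\psi(\cdot,\bm y_{I_2})&=\mathcal C_{I_1,\tilde\be_2(\bm y_{I_2})}\,\phi'(\cdot,\bm y_{I_2}).
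\end{align*}
The rule $\psi$ depends neither on $\be$ nor on the response distributions.

Take $\bm Y$ independent of $\bm y$. Conditioning on $\bm Y_{I_1}$ and using \eqref{eq:block} shows that $\E\phi(\bm Y)$ and $\E\phi'(\bm Y_{I_1},\bm y_{I_2})$ are within $Cr_n(k)+1/n$. Conditioning on $\bm y_{I_2}$ gives the same bound between the latter and $\E\psi(\bm y)$. \qed

\section{Setting II: Proofs of Requisite Lemmas and Main Results}\label{app:II}
For a finitely supported prior $\pi$ and payoffs $U_1,\dots,U_k:\Theta\to[0,1]$, the Bayes value of a model $\mathcal F$ is
\[
V(\mathcal F)=\sup_\psi\sum_{\be}\pi(\be)\sum_aU_a(\be)\,\E_{\be}\psi_a .
\]
Changing the prior, or every distribution of the model, by at most $t$ in total variation changes $V$ by at most $t$.

\subsection{Lemmas Corresponding to Theorem \ref{thm:sharp}}
The first lemma is the classical randomization criterion \cite{Tor}.

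\begin{lemma}\label{lem:dual}
If $\mathcal F$ is dominated, then $\Delta_k(\mathcal F,\mathcal F')=\sup_{\pi,U}\{V(\mathcal F')-V(\mathcal F)\}$.
\end{lemma}

\begin{proof}
Fix $\phi$. The quantity $\sup_{\be}\|\E_{\be}\psi-\E'_{\be}\phi\|_{\TV}$ is the supremum of
\[
\sum_{\be,a}\pi(\be)U_a(\be)(\E'_{\be}\phi_a-\E_{\be}\psi_a)
\]
over the convex set of arrays $(\pi(\be)U_a(\be))$. This expression is linear in the array. It is affine and weak$^*$ continuous in $\psi$, and the rules $\psi$ form a convex weak$^*$ compact subset of $(L^\infty)^k$. The minimax theorem \cite{Fan} therefore interchanges the infimum over $\psi$ and this supremum. Now take the supremum over $\phi$.
\end{proof}

In the rest of this subsection, all constants are absolute. Let $\Omega$ be a finite set with a strictly positive prior $\pi$ and payoffs $U_a:\Omega\to[0,1]$. Let $\bm\delta:\Omega\to\R^n$ satisfy $\|\bm\delta(\omega)\|_\infty\le\epsilon\le1/4$ and $\|\bm\delta(\omega)\|\le R$, where $\epsilon,R>0$. For $\bm\xi\in[-1,1]^n$, put
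\[
\varpi(\omega)=\pi(\omega)\prod_i\{1+\delta_i(\omega)\xi_i\},\qquad w=\sum_\omega\varpi(\omega),\qquad\pi_\xi=\varpi/w .
\]
Define vectors $\bm z_i\in\R^\Omega$ by
\[
\bm z_i(\omega)=\sqrt{\pi_\xi(\omega)}\,\frac{\delta_i(\omega)}{1+\delta_i(\omega)\xi_i}.
\]
Then $\|\bm z_i\|\le2\epsilon$ and $\sum_i\|\bm z_i\|^2\le4R^2$. Put $F_0(\bm\xi)=\max_a\sum_\omega U_a(\omega)\varpi(\omega)$.

For centered laws $\mu=(\mu_1,\dots,\mu_n)$ on $[-1,1]$, let $V(\mu)=\E F_0(\bm\xi)$ with independent $\xi_i\sim\mu_i$. This is the Bayes value of the model with densities $\prod_i(1+\delta_i\xi_i)$ with respect to $\otimes_i\mu_i$. Note that $\E w=1$.

\begin{lemma}\label{lem:smooth}
Let $0<\gamma_1\le1$ and $\gamma_2>0$. There is a smooth function $F$ on $[-1,1]^n$ such that
\[
F_0-\gamma_1w\le F\le F_0+\gamma_2w\log k,\qquad\partial_i^2F=w\,\bm z_i^\top\bm H\bm z_i .
\]
Here $\bm H=\bm H(\bm\xi)$ is positive semidefinite, does not depend on $i$, and satisfies $\|\bm H\|\le1/\gamma_1$ and $\tr\bm H\le1/\gamma_2$.
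\end{lemma}

\begin{proof}
Write $U_{\bm q}=\sum_aq_aU_a$ for $\bm q\in\R^k$, and set
\[
\Psi(\bm q,\omega)=U_{\bm q}(\omega)-\frac{\gamma_1}2U_{\bm q}(\omega)^2+\gamma_2H(\bm q),\qquad F=\max_{\bm q\in\mathcal S_k}\sum_\omega\varpi(\omega)\Psi(\bm q,\omega).
\]
The first claim is clear. The maximizer $\bm q$ is unique and interior, and it is smooth in $\bm\xi$ by the implicit function theorem. On the space $\{\bm a\in\R^k:\sum_ja_j=0\}$, define a linear map $\bm J$ and a quadratic form $\bm Q$ by
\[
(\bm J\bm a)(\omega)=\sqrt{\pi_\xi(\omega)}\,\partial_{\bm a}\Psi(\bm q,\omega),\qquad
\bm Q(\bm a)=\gamma_1\E_{\pi_\xi}U_{\bm a}^2+\gamma_2\sum_j\frac{a_j^2}{q_j}.
\]
The objective is affine in $\xi_i$. Its Hessian in $\bm q$ is $-w\bm Q$, and its mixed derivative in $\xi_i$ and $\bm q$ is $w\bm J^\top\bm z_i$. Hence $\partial_i^2F=w\bm z_i^\top\bm H\bm z_i$ with $\bm H=\bm J\bm Q^{-1}\bm J^\top$.

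By optimality, $\partial_{\bm a}\Psi$ has mean zero under $\pi_\xi$. It differs from $(1-\gamma_1U_{\bm q})U_{\bm a}$ by a constant in $\omega$. Therefore $\|\bm J\bm a\|^2\le\E_{\pi_\xi}U_{\bm a}^2\le\bm Q(\bm a)/\gamma_1$, which bounds $\|\bm H\|$. Finally, let $(\bm a^{(l)})$ be an orthonormal basis for the form $\sum_ja_j^2/q_j$. Bessel's inequality gives
\[
\gamma_2\tr\bm H\le\sum_l\|\bm J\bm a^{(l)}\|^2\le\E_{\pi_\xi}\sum_lU_{\bm a^{(l)}}^2\le\E_{\pi_\xi}\sum_jq_jU_j^2\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:spec}
Let $\rho,\kappa\in(0,1]$, and let $\Lambda_i:[-1,1]\to[-\frac12,\frac12]$ satisfy $\int\Lambda_i\ge\kappa/4$. Let $(\xi_i,c_i)$ be independent pairs with centered $\xi_i\in[-1,1]$. Suppose that on an event of probability $\rho\kappa/2$, $\xi_i$ is uniform on $[-1,1]$ and $c_i=\Lambda_i(\xi_i)$, and that $c_i=0$ otherwise. Assume $\epsilon\le c\kappa$ for a small $c$, and $\epsilon R\le1$. For a large $C_1$, put
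\[
\bm T=\sum_ic_i\bm z_i\bm z_i^\top,\qquad p=\lceil2\log_2(1/\epsilon)\rceil,\qquad\lambda_0=C_1p\epsilon^2/\kappa .
\]
Let $N$ be the sum of the absolute values of the eigenvalues of $\bm T$ below $-\lambda_0$. Then
\[
\E\Big[w\sum_i|c_i|\|\bm z_i\|^2\Big]\le C\rho\kappa R^2,\qquad\E[wN]\le C\rho p^4\epsilon^2R^2 .
\]
\end{lemma}

\begin{proof}
The conditional mean of $w\|\bm z_i\|^2$ given the $i$th pair is at most $2\E_\pi\delta_i^2$. This gives the first bound.

For the second, fix $\lambda\ge\lambda_0$ and put
\[
\zeta=-\lambda+\mathrm i\lambda,\qquad r(t)=\frac\lambda{t-\zeta},\qquad f_\lambda(t)=|r(t)|^{2p}=\{1+(1+t/\lambda)^2\}^{-p}.
\]
Let $Q_i=\bm z_i^\top f_\lambda(\bm T)\bm z_i=\|r(\bm T)^p\bm z_i\|^2$. We show that $wQ_i$ depends little on the $i$th pair. A superscript $0$ means that $(\xi_i,c_i)$ has been replaced by $(0,0)$.

\emph{Change of the posterior.} The matrix $\bm E=\operatorname{diag}\{(\pi_\xi/\pi_\xi^0)^{1/2}\}$ satisfies $\|\bm E^{\pm1}-\bm I\|\le C\epsilon$. With $\bm T^1=\bm E\bm T^0\bm E$, we have
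\[
\bm T=\bm T^1+c_i\bm z_i\bm z_i^\top,\qquad\|\bm z_i-\bm z_i^0\|\le C\epsilon\|\bm z_i^0\|,\qquad|w/w^0-1|\le\epsilon .
\]
Now $\bm T^1-\zeta\bm I=\bm E(\bm T^0-\zeta\bm I)\bm E+\zeta(\bm E^2-\bm I)$, and the resolvents of $\bm T^0$ and $\bm T^1$ at $\zeta$ have norm at most $1/\lambda$. The resolvent identity gives $\|r(\bm T^1)-r(\bm T^0)\|\le C\epsilon$. Both matrices are contractions, so their $p$th powers differ by at most $Cp\epsilon$. Thus $Q_i^1=\|r(\bm T^1)^p\bm z_i\|^2$ satisfies
\begin{equation}\label{eq:cong}
\Big|\sqrt{Q_i^1}-\sqrt{Q_i^0}\Big|\le Cp\epsilon\|\bm z_i^0\|.
\end{equation}

\emph{The rank one term.} Let $Q(x)=\bm z_i^\top f_\lambda(\bm T^1+x\bm z_i\bm z_i^\top)\bm z_i$. Let $t_j$ be the eigenvalues of the argument of $f_\lambda$, and let $\hat z_j$ be the coordinates of $\bm z_i$ in an orthonormal eigenbasis. The Daleckii--Krein formula \cite[Chapter V]{Bha} gives $Q'(x)=\sum_{j,l}f_\lambda[t_j,t_l]\hat z_j^2\hat z_l^2$, where the brackets denote a divided difference. Since $\log f_\lambda$ is $(p/\lambda)$-Lipschitz,
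\[
|f_\lambda[t,t']|\le(p/\lambda)\{f_\lambda(t)+f_\lambda(t')\}.
\]
Hence $|Q'|\le8p\epsilon^2Q/\lambda$, and $e^{-4\kappa/C_1}Q_i^1\le Q_i\le e^{4\kappa/C_1}Q_i^1$. Combining this with \eqref{eq:cong} and Young's inequality gives
\begin{equation}\label{eq:cavity}
|wQ_i-w^0Q_i^0|\le w^0\Big\{\frac\kappa4Q_i^0+\frac{Cp^2\epsilon^2}\kappa\|\bm z_i^0\|^2\Big\}.
\end{equation}

\emph{Summation.} Integrate over the $i$th pair, using \eqref{eq:cavity}, $\int\Lambda_i\ge\kappa/4$ and $\int|\Lambda_i|\le1$. The terms containing $Q_i^0$ have a non-negative total, so
\[
\E[c_iwQ_i]\ge-C\rho p^2\epsilon^2\,\E[w^0\|\bm z_i^0\|^2]=-C\rho p^2\epsilon^2\,\E_\pi\delta_i^2 .
\]
Summing over $i$ gives $\E[w\tr\{\bm Tf_\lambda(\bm T)\}]\ge-C\rho p^2\epsilon^2R^2$.

From now on, let $t_j$ be the eigenvalues of $\bm T$. We have $f_\lambda\le2^{-p}\le\epsilon^2$ on $[0,\infty)$, and $\sum_j|t_j|\le\sum_i|c_i|\|\bm z_i\|^2$. The first bound of the lemma therefore controls the positive eigenvalues, and we obtain
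\begin{equation}\label{eq:scale}
\E\Big[w\sum_{t_j<0}|t_j|f_\lambda(t_j)\Big]\le C\rho p^2\epsilon^2R^2 .
\end{equation}
Integrate \eqref{eq:scale} against $d\lambda/\lambda$ over $[\lambda_0,4\epsilon^{-2}]$, an interval of measure at most $Cp$. Every eigenvalue satisfies $|t_j|\le2R^2\le2\epsilon^{-2}$. If $t_j<-\lambda_0$, then $f_\lambda(t_j)\ge1/e$ for $\lambda\in[|t_j|,(1+1/p)|t_j|]$, a subinterval of measure at least $1/(2p)$. The second bound follows.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\mu_i,\nu_i$ be centered laws on $[-\frac12,\frac12]$ with $\Var\mu_i\ge\Var\nu_i+\kappa$ for all $i$, where $\kappa>0$. Then
\[
V(\nu)-V(\mu)\le C\kappa^{-1}\epsilon\log^2(1/\epsilon)\sqrt{R^2+\log k}.
\]
\end{lemma}

\begin{proof}
With $p$ as in Lemma \ref{lem:spec}, put $\gamma_1=p^2\epsilon R/\kappa$ and $\gamma_2=p\epsilon/(\kappa\sqrt{\log k})$. We may assume $\epsilon\le c\kappa$ and $\gamma_1\le1$, since otherwise the bound is trivial.

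Let $\nu_i'$ be the image of $\nu_i$ under the following kernel. It keeps $x$ with probability $1-\kappa$, replaces it by $2x$ with probability $\kappa/2$, and replaces it by a uniform point of $[-1,1]$ with probability $\kappa/2$. The kernel preserves means and $F_0$ is convex in each coordinate, so $V(\nu)\le V(\nu')$. Also $\Var\nu_i'=(1+\kappa)\Var\nu_i+\kappa/6\le\Var\mu_i-\kappa/2$.

For $|x|\le1$, put $\Lambda_i(x)=\frac12\int|y-x|\,(\mu_i-\nu_i')(dy)$. Both laws are centered on $[-1,1]$. Hence $|\Lambda_i|\le1/2$, and
\[
\int G\,d(\mu_i-\nu_i')=\int_{-1}^1G''\Lambda_i
\]
for every twice continuously differentiable $G$. In particular, $\int\Lambda_i\ge\kappa/4$.

Let $\xi_i\sim\rho\nu_i'+(1-\rho)\mu_i$ independently. Set $c_i=\Lambda_i(\xi_i)$ if $\xi_i$ comes from the uniform component, and $c_i=0$ otherwise. By Lemma \ref{lem:smooth},
\[
\frac d{d\rho}\E F=-\frac4{\rho\kappa}\E\sum_ic_i\partial_i^2F=-\frac4{\rho\kappa}\E[w\tr(\bm H\bm T)].
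\]
We have both
\[
-\tr(\bm H\bm T)\le\frac{\lambda_0}{\gamma_2}+\frac N{\gamma_1}\qquad\text{and}\qquad-\tr(\bm H\bm T)\le\frac1{\gamma_1}\sum_i|c_i|\|\bm z_i\|^2 .
\]
Use the first inequality for $\rho\ge\epsilon^2$ and the second for $\rho<\epsilon^2$. Lemma \ref{lem:spec} and integration over $\rho$ give
\[
V(\nu')-V(\mu)\le\gamma_1+\gamma_2\log k+\frac{Cp^2\epsilon^2}{\kappa^2\gamma_2}+\frac{Cp^4\epsilon^2R^2}{\kappa\gamma_1}.
\]
The choices of $\gamma_1$ and $\gamma_2$ complete the proof.
\end{proof}

\subsection{Proofs of Main Results}\label{sec:proofII}
\subsubsection{Proof of Theorem \ref{thm:sharp}}
We may assume that $(\log n)^7\sqrt{D(D+\log k)/n}$ is below a small constant. Let $(\mathcal F,\mathcal F')$ be $(\mathcal E,\mathcal G_{1+\eta})$ or $(\mathcal G_{1-\eta},\mathcal E)$. By Lemma \ref{lem:dual}, it suffices to bound $V(\mathcal F')-V(\mathcal F)$.

\emph{Local comparison.} Restrict both models to one block, and suppose that the prior is supported within distance $C_0\sqrt{D/n}$ of a point $\tilde\be\in\Theta$. Put $\tilde u_i=\x_i^\top\tilde\be$ and $t_i=\x_i^\top(\be-\tilde\be)$. In either model, let $P_u$ be the law of a response with linear predictor $u$, and let $S_i$ be the score at $\tilde u_i$. Its variance is $\Gamma'(\tilde u_i)^2$ in $\mathcal E$ and $\Gamma'(\tilde u_i)^2/\sigma^2$ in $\mathcal G_{\sigma^2}$.

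Both models are exponential families satisfying (B.1). So the scores are uniformly sub-exponential, and Taylor's formula gives
\[
\big\|(dP_{\tilde u_i+t_i}/dP_{\tilde u_i})^{1/2}-1-t_iS_i/2\big\|_{L^2(P_{\tilde u_i})}\le Ct_i^2 .
\]
Take $L=C_2\log n$, and let $\bar S_i$ be $[S_i]_L$ centered under $P_{\tilde u_i}$. For large $C_2$, we have $\|S_i-\bar S_i\|_{L^2}\le1/n$, $|\bar S_i|\le2L$ and $\E\bar S_i^4\le C$.

Put $t_i^\circ=t_i1\{|t_i|\le\epsilon_n\}$. Since $L\epsilon_n$ is small, expanding $(1+t_i^\circ\bar S_i)^{1/2}$ gives
\[
d_H\big(P_{\tilde u_i+t_i},(1+t_i^\circ\bar S_i)P_{\tilde u_i}\big)\le C\big(t_i^2+|t_i|/n+|t_i-t_i^\circ|\big).
\]
By Lemma \ref{lem:flat}, making this replacement for every observation changes each Bayes value by at most $CD/\sqrt n$.

In the resulting models, the variables $\xi_i=\bar S_i/(4L)$ are sufficient. Lemma \ref{lem:compare} applies to them with
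\[
\delta_i=4Lt_i^\circ,\qquad\epsilon=4L\epsilon_n,\qquad R=CL\sqrt D,\qquad\kappa=c/L^2 .
\]
As $\epsilon_n\asymp\sqrt{D\log n/n}$, the Bayes value of this block under $\mathcal F'$ exceeds its value under $\mathcal F$ by at most
\begin{equation}\label{eq:localsharp}
C(\log n)^7\sqrt{D(D+\log k)/n}.
\end{equation}

\emph{Globalization.} Now let the prior be arbitrary. Pass from $\mathcal F'$ to $\mathcal F$ by changing first the block $I_2$ and then the block $I_1$. At each step, condition on the unchanged block. Each of the two Bayes values is the expectation of the Bayes value of the other block under the resulting posterior.

Compute $\tilde\be$ from the unchanged block. By Lemma \ref{lem:pilot}, the expected posterior mass outside the ball of radius $C_0\sqrt{D/n}$ around $\tilde\be$ is at most $1/n$. Conditioning the posterior on this ball and applying the local comparison shows that each step costs at most \eqref{eq:localsharp} plus $2/n$. \qed

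\subsubsection{Proof of Theorem \ref{thm:fail}}
Here $D\asymp s\log d$. Put
\[
\epsilon^2=\min\{s\log d/(4n),\,n^{-1/4}\},\qquad\gamma=\epsilon/\sqrt s,\qquad N=\lfloor d/s\rfloor .
\]
Take $s$ disjoint groups of $N$ columns. Choose one column uniformly from each group, give it coefficient $\gamma$, and set all other coefficients to zero. Let $\Pi_X$ be the resulting law of $\bm u=\bm X\be$, and let $\Pi$ be its average over $\bm X$. Under $\Pi$, the $u_i$ are i.i.d., symmetric and sub-Gaussian with variance $\epsilon^2$.

By Hoeffding's inequality, the expected $\Pi_X$-mass outside $\Theta$ is at most $2n\exp\{-M^2/(2\epsilon^2)\}\to0$. Conditioning the prior on $\Theta$ therefore changes Bayes values by $o_p(1)$, and we ignore that constraint below.

\emph{Replacing $\Pi_X$ by $\Pi$.} Consider at most $2^n$ actions, with payoffs $U_a(\bm u)$ that do not depend on $\bm X$. Let $P_{\bm u}$ be the law of the logistic responses. The Bayes value under a prior $\Pi'$ is
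\[
V_{\Pi'}=\sum_{\bm y}\max_a\int U_a(\bm u)P_{\bm u}(\bm y)\,d\Pi'(\bm u).
\]
We claim that
\begin{equation}\label{eq:avg}
\E|V_{\Pi_X}-V_\Pi|\to0 .
\end{equation}
Replace the empirical laws $\hat\nu_j$ of the $s$ groups, one at a time, by the uniform law $\nu$ on $\{\pm1\}^n$. At step $j$, let $\bm u'$ be the contribution of the other groups, which is independent of group $j$. The value changes by at most the average over $\bm u'$ of
\[
\sum_{\bm y}\max_a\Big|\int U_a(\bm u'+\gamma\x)P_{\bm u'+\gamma\x}(\bm y)\,(\hat\nu_j-\nu)(d\x)\Big|.
\]
By symmetrization and the sub-Gaussian maximal inequality, the expectation of this over group $j$ is at most
\[
C\sqrt{\frac nN}\sum_{\bm y}\Big\{\int P_{\bm u'+\gamma\x}(\bm y)^2\,d\nu\Big\}^{1/2}
\le C\sqrt{\frac nN}\Big\{\int\sum_{\bm y}\frac{P_{\bm u'+\gamma\x}(\bm y)^2}{P_{\bm u'}(\bm y)}\,d\nu\Big\}^{1/2}.
\]
Since $b''\le1/4$, the last inner sum is at most $e^{n\gamma^2/4}\le d^{1/16}$. The total expected change is thus at most $Cs^{3/2}n^{1/2}d^{-15/32}$, which tends to zero. This proves \eqref{eq:avg}. The same proof applies after mixing both priors with a common point mass.

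On the Gaussian side, we use rules that do not depend on $\bm X$. If the payoff of such a rule tends to one under $\Pi$, then it tends to one in probability under $\Pi_X$. By Lemma \ref{lem:dual}, it remains to separate the two models under $\Pi$. Recall that $\Gamma$ is bounded and $\Gamma(u)=u/2+O(|u|^3)$.

\emph{Part (a).} Give weight $1/2$ to $\bm u=\bm0$ and $1/2$ to $\Pi$. The payoff is one for deciding correctly whether $\bm u=\bm0$, and zero otherwise. By symmetry, the logistic responses are uniform on $\{0,1\}^n$ under both components. Also $\Pi(\bm u=\bm0)\le2^{-n}$. The logistic value is therefore $1/2+o(1)$.

In the Gaussian model, $\|\bm Y\|^2$ has variance $O(n)$ under both components, and its two means differ by $n\epsilon^2\{1/4+o(1)\}$. Since $\sqrt n\,\epsilon^2\to\infty$, thresholding $\|\bm Y\|^2$ has payoff tending to one. Repeating actions extends this to every $k\ge2$.

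\emph{Part (b).} Let $l=\min\{n,\lfloor\log_2k\rfloor\}$. Now $\epsilon^2\asymp D/n$, so $l\epsilon^2\to\infty$. Take actions $\bm a\in\{0,1\}^l$, and put
\[
S_{\bm a}=\sum_{i\le l}a_i(u_i-\epsilon^2/2).
\]
Given the logistic responses, the $u_i$ are independent, with means $\pm\E[u_1\tanh(u_1/2)]$ and variances at most $\epsilon^2$. These means are at most $\epsilon^2/2$. So for every action, $S_{\bm a}$ has conditional mean at most $0$ and conditional variance at most $l\epsilon^2$.

In the Gaussian model, choose $a_i=1\{Y_i>\sigma^2\}$. Write $\bar\Phi$ for the normal tail function. Then
\[
\E[a_i\mid u_i]=\bar\Phi\{\sigma-\Gamma(u_i)/\sigma\}=\bar\Phi(\sigma)+\frac{\varphi(\sigma)}{2\sigma}u_i+O(u_i^2).
\]
Hence $\E S_{\bm a}=\{2c_\sigma+o(1)\}l\epsilon^2$, where $c_\sigma=\{\varphi(\sigma)/\sigma-\bar\Phi(\sigma)\}/4>0$, and $\Var S_{\bm a}=O(l\epsilon^2)$.

Take the payoff $1\{S_{\bm a}\ge c_\sigma l\epsilon^2\}$. By Chebyshev's inequality, the logistic value tends to zero and the Gaussian payoff tends to one. This proves (b). The last assertion of the theorem follows from (a) and (b) by passing to subsequences. \qed

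\begin{thebibliography}{99}
\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{BZ} L. D. Brown and C.-H. Zhang, Asymptotic nonequivalence of nonparametric experiments when the smoothness index is $1/2$, \emph{Ann. Statist.} 26 (1998), 279--287.
\bibitem{Cat} O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48 (2012), 1148--1185.
\bibitem{Cha} S. Chatterjee, A simple invariance theorem, arXiv:math/0508213, 2005.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, \emph{Ann. Statist.} 41 (2013), 2786--2819.
\bibitem{CD} M. Choudhury and D. Das, High dimensional Gaussian and Bootstrap approximations in generalized linear models, arXiv:2601.09925, 2026.
\bibitem{Fan} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. USA} 39 (1953), 42--47.
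\bibitem{FK} X. Fang and Y. Koike, Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls, \emph{Ann. Appl. Probab.} 34 (2024), 2065--2106.
\bibitem{GN} I. Grama and M. Nussbaum, Asymptotic equivalence for nonparametric generalized linear models, \emph{Probab. Theory Related Fields} 111 (1998), 167--214.
\bibitem{HS} X. He and Q.-M. Shao, On parameters of increasing dimensions, \emph{J. Multivariate Anal.} 73 (2000), 120--135.
\bibitem{ITV} Yu. I. Ingster, A. B. Tsybakov and N. Verzelen, Detection boundary in sparse regression, \emph{Electron. J. Stat.} 4 (2010), 1476--1526.
\bibitem{JMR} M. Jirak, A. Meister and A. Rohde, Asymptotic equivalence for nonparametric additive regression, arXiv:2602.10274, 2026.
\bibitem{KXZ} F. Krzakala, J. Xu and L. Zdeborov\'a, Mutual information in rank-one matrix estimation, \emph{IEEE Information Theory Workshop}, 2016.
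\bibitem{Kun} D. Kunisky, Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing, arXiv:2403.07862, 2024.
\bibitem{LC} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}, Springer, 1986.
\bibitem{LSST} J. D. Lee, D. L. Sun, Y. Sun and J. E. Taylor, Exact post-selection inference, with application to the lasso, \emph{Ann. Statist.} 44 (2016), 907--927.
\bibitem{LL} H. Li and X. Lu, Bernstein--von Mises theorem for sparse generalized linear models, arXiv:2605.27137, 2026.
\bibitem{Ling} Z. Ling, The multivariate Berry--Esseen theorem with an absolute constant, arXiv:2611.02195, 2026.
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, \emph{Ann. of Math.} 171 (2010), 295--341.
\bibitem{NW} J. A. Nelder and R. W. M. Wedderburn, Generalized linear models, \emph{J. Roy. Statist. Soc. Ser. A} 135 (1972), 370--384.
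\bibitem{Nus} M. Nussbaum, Asymptotic equivalence of density estimation and Gaussian white noise, \emph{Ann. Statist.} 24 (1996), 2399--2430.
\bibitem{Por} S. Portnoy, Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity, \emph{Ann. Statist.} 16 (1988), 356--366.
\bibitem{SA} I. Shomorony and A. S. Avestimehr, Worst-case additive noise in wireless networks, \emph{IEEE Trans. Inform. Theory} 59 (2013), 3833--3847.
\bibitem{Tor} E. Torgersen, \emph{Comparison of Statistical Experiments}, Cambridge University Press, 1991.
\bibitem{Tro} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.
\bibitem{vdG} S. van de Geer, P. B\"uhlmann, Y. Ritov and R. Dezeure, On asymptotically optimal confidence regions and tests for high-dimensional models, \emph{Ann. Statist.} 42 (2014), 1166--1202.
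\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Wed} R. W. M. Wedderburn, Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method, \emph{Biometrika} 61 (1974), 439--447.
\end{thebibliography}

\end{document}
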